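# Tail Adversarial Stability of Linear Processes under a Change of Innovations: Lower Bounds and a Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail adversarial stability condition $\mathrm{TAS}_q$ is imposed on a representation of a time series by i.i.d. innovations, whereas the limit theorems it yields concern only the law of the series. Bai and Zhang (2022) verified it for regularly varying linear processes in their moving-average representation. We study how much can be gained from other representations. Let $\nu$ be the tail index and $\alpha=\min(\nu,2)$, and suppose that the coefficients $a_i$ are nonnegative and the right tail of the innovations is not negligible. We show that $\mathrm{TAS}_q$ with $q\ge2$, in any causal representation, forces $\sum_i a_i^{\alpha/q}<\infty$. For coefficients supported on the powers of two, it forces the condition $\sum_i a_i^{1/q}<\infty$ of Bai and Zhang. That condition is nevertheless not necessary in general. For $a_i=(1+i)^{-\zeta}$ it reads $\zeta>q$, but if $\nu>1$ and the innovations have a Gaussian component, however small, we construct a $\mathrm{TAS}_q$ representation whenever $\zeta>1+(q-1)/\alpha$. For every $q\ge2$, this threshold is within $1/2$ of the best possible.

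## 1 Introduction

Limit theorems for the extremes of a time series require some control of serial dependence in the tail. Traditionally this has come from mixing conditions in the line of Rosenblatt (1956), supplemented by anti-clustering conditions; see Davis and Mikosch (2009) and Kulik and Soulier (2020). Building on the coupling approach of Wu (2005), Zhang (2021) proposed instead to write the series as a causal function of i.i.d. innovations, and to measure the chance $\theta(i)$ that resampling one innovation removes an exceedance $i$ steps later. The resulting tail adversarial stability condition $\mathrm{TAS}_q$ asks that $\sum_i\theta(i)^{1/q}<\infty$. It is used with $q=2$ for high quantile regression (Zhang, 2021) and with $q>4$ for tail autocorrelations (Zhang, 2022).

Bai and Zhang (2022) treated the linear process $X_i=\sum_j a_j\epsilon_{i-j}$ with regularly varying innovations of tail index $\nu$. Under a bound on the innovation density, their Corollary 3.10 gives $\mathrm{TAS}_q$ if $\sum_i|a_i|^{1/q}<\infty$ when $\nu>1$ and $q>1+2/\nu$. When $\nu\le1$ and $q>\nu+2$, any exponent below $\nu/q$ suffices. As long as the resampled variable is $\epsilon_0$, the exponent $1/q$ is easily seen to be optimal (Remark 3.6). This does not settle how far the result can be improved, because a process has many causal representations and any one of them may be used to apply the limit theorems.

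The closest earlier work on this issue is Doukhan and Truquet (2026). They exhibit uniformly ergodic autoregressions whose natural innovations are unsuitable for Wu's dependence measure, although a Doeblin representation has geometrically decaying dependence. Codings of long-range models by i.i.d. fields are studied by Spinka (2025) and Faipeur (2026), with the different aim of controlling the coding radius. We know of no earlier coefficient condition that is necessary for $\mathrm{TAS}_q$ in every representation, and of no regularly varying linear process for which the moving-average representation was known to be suboptimal.

This article supplies both. Put $\alpha=\min(\nu,2)$ and $q\ge2$, and assume nonnegative coefficients and innovations with a nonnegligible right tail. Theorem 3.4 shows that the existence of a $\mathrm{TAS}_q$ representation implies
$$\sum_i a_i^{\alpha/q}<\infty\qquad\text{and}\qquad\sum_k a_{2^k}^{1/q}<\infty .$$
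Hence the exponents $1/q$ and $\nu/q$ of Bai and Zhang cannot be raised by any choice of representation.

For power-law coefficients $a_i=(1+i)^{-\zeta}$ and $\nu>1$, a large improvement is nevertheless possible. The moving-average representation requires $q<\zeta$. If the innovations have a Gaussian component, Theorem 4.7 represents exactly the same process so that $\mathrm{TAS}_q$ holds for any given $q<\alpha\zeta-(\alpha-1)$. The largest attainable $q$ therefore grows like $\alpha\zeta$, and Corollary 4.8 locates it in an interval of length at most $1$, or $1/2$ when $\nu\le2$. We do not determine its exact value.

Section 2 gives the definitions and two inequalities valid in every representation. The necessary conditions are proved in Section 3, and the new representation is built in Section 4. Section 5 treats max-linear processes, Section 6 records the statistical consequences, and Section 7 states what remains open.

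## 2 Tail Adversarial Stability

Let $X=(X_i)_{i\in\mathbb Z}$ be stationary, with $\bar F(z)=\mathbb P(X_0>z)>0$ for all $z$. A *causal representation* of $X$ consists of i.i.d. random elements $(e_j)$ and a measurable function $g$ such that $(g(e_i,e_{i-1},\ldots))_{i\in\mathbb Z}$ has the law of $X$. Once a representation is fixed, we write $X_i$ for this version, and $X_i^*$ for its value after $e_0$ is replaced by an independent copy. Following Zhang (2021) and Bai and Zhang (2022), set
$$\theta_y(i)=\sup_{z\ge y}\mathbb P(X_i^*\le z\mid X_i>z),\qquad \Theta_{y,q}=\sum_{i\ge0}\theta_y(i)^{1/q}.$$
The representation is $\mathrm{TAS}_q$ if $\Theta_{y,q}<\infty$ for some $y$. The condition becomes stronger as $q$ increases. We write $X\in\mathrm{TAS}_q^*$ if at least one causal representation of $X$ is $\mathrm{TAS}_q$. This is a property of the law of $X$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Fix a representation and a level $y$, and write $\theta=\theta_y$, with $\theta(i)=0$ for $i<0$. For a bounded function $V$ of the sequence $(e_j)$, let $V^{(j)}$ be its value after $e_{-j}$ is resampled, and put $I_j(V)=\mathbb E|V-V^{(j)}|$. By exchangeability,
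$$I_j(1_{\{X_n>z\}})\le2\bar F(z)\,\theta(n+j),\qquad z\ge y.\tag{2.1}$$
The first lemma is the usual projection argument of Wu (2005).

**Lemma 2.1.** *If $V$ and $V'$ take values in $[0,1]$, then $|\mathrm{Cov}(V,V')|\le\sum_{j\in\mathbb Z}\min\{I_j(V),I_j(V')\}$.*

*Proof.* Let $\mathcal F_i=\sigma(e_k:k\le i)$ and
$$P_jV=\mathbb E[V\mid\mathcal F_{-j}]-\mathbb E[V\mid\mathcal F_{-j-1}]=\mathbb E[V-V^{(j)}\mid\mathcal F_{-j}].$$
Then $|P_jV|\le1$ and $\mathbb E|P_jV|\le I_j(V)$, and likewise for $V'$. By the zero-one law and orthogonality, $\mathrm{Cov}(V,V')=\sum_j\mathbb E[P_jV\,P_jV']$. ∎

The next lemma says that a statistic which detects a high exceedance at time $0$ must be sensitive to one of boundedly many innovations.

**Lemma 2.2.** *Suppose $\sum_i\theta(i)<\infty$ and let $\eta>0$. There is an integer $J$, depending only on $\theta$ and $\eta$, such that for every $x\ge y$ and every $V$ with values in $[0,1]$,*
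$$\mathbb E[V\mid X_0>x]\ge\mathbb EV+2\eta\quad\Longrightarrow\quad\sum_{j=0}^JI_j(V)\ge\eta\bar F(x).$$

*Proof.* Choose $J$ with $2\sum_{j>J}\theta(j)\le\eta$. Lemma 2.1 and (2.1) give
$$2\eta\bar F(x)\le\mathrm{Cov}(1_{\{X_0>x\}},V)\le\sum_{j=0}^JI_j(V)+\eta\bar F(x).\qquad∎$$

## 3 Lower Bounds for Regularly Varying Linear Processes

### 3.1 Basic Setup

Let $(\epsilon_j)$ be i.i.d. and
$$X_i=\sum_{j\ge0}a_j\epsilon_{i-j}.\tag{3.1}$$

**Assumption 3.1.** The tail $\mathbb P(|\epsilon_0|>x)$ is regularly varying with index $-\nu<0$, and $\mathbb P(\epsilon_0>x)/\mathbb P(|\epsilon_0|>x)\to p_+\in(0,1]$. Moreover, $a_0>0$ and $\sum_j|a_j|^{\nu'}<\infty$ for some $\nu'\in(0,\min(\nu,1))$.

Under this assumption the series converges absolutely almost surely, and
$$\lim_{x\to\infty}\frac{\bar F(x)}{\mathbb P(|\epsilon_0|>x)}=\sum_{j\ge0}\{p_+(a_j)_+^\nu+(1-p_+)(a_j)_-^\nu\}\in(0,\infty);\tag{3.2}$$
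see Samorodnitsky (2016, Corollary 4.2.12). We may therefore define $\eta>0$ by
$$3\eta=\lim_{x\to\infty}\mathbb P(a_0\epsilon_0>2x)/\bar F(x).\tag{3.3}$$

In this section all $a_j$ are nonnegative. We may assume that infinitely many are positive, since otherwise the conclusions are trivial. No density is required. The sequence $Y_n=X_n-a_n\epsilon_0$, $n\ge0$, is independent of $\epsilon_0$.

Below, $\theta$ and $I_j$ refer to an arbitrary causal representation. Expectations of functions of $X$ depend only on its law, so we evaluate them using (3.1).

### 3.2 Preparations

Define
$$\Psi(x)=1-e^{-(x-y)_+}=\int_y^\infty1_{\{x>z\}}e^{y-z}\,dz,\qquad \psi_n(u)=\mathbb E\Psi(Y_n+a_nu).$$
The function $\Psi$ is nondecreasing and $1$-Lipschitz, with values in $[0,1]$. By (2.1),
$$I_j(\Psi(X_n))\le2\theta(n+j).\tag{3.4}$$

**Lemma 3.2.** *For every $D>0$ there is $c>0$ such that*
$$\mathbb E\Psi(Y_n+v)-\mathbb E\Psi(Y_n+v')\ge c(v-v'),\qquad n\ge0,\quad -D\le v'\le v\le D.\tag{3.5}$$
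*Moreover, in every causal representation,*
$$a_n\le C\sum_{j\ge0}\min\{\theta(j),\theta(n+j)\},\qquad n\ge1.\tag{3.6}$$

*Proof.* For $|v|\le D$ we have $\Psi'(x+v)\ge h(x):=e^{y-x-D}1_{\{x>y+D\}}$. Each $Y_n$ is unbounded above, so $\mathbb Eh(Y_n)>0$. Also, $Y_n\to X_0$ in distribution and $h$ is lower semicontinuous, so $\liminf_n\mathbb Eh(Y_n)\ge\mathbb Eh(X_0)>0$. This proves (3.5).

Bounded nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960). Applying this conditionally on $\epsilon_0$, and letting $\epsilon_0'$ be an independent copy of $\epsilon_0$, we get
$$\mathrm{Cov}(\Psi(X_0),\Psi(X_n))\ge\mathrm{Cov}(\psi_0(\epsilon_0),\psi_n(\epsilon_0))=\tfrac12\mathbb E\big[\{\psi_0(\epsilon_0)-\psi_0(\epsilon_0')\}\{\psi_n(\epsilon_0)-\psi_n(\epsilon_0')\}\big].$$
The integrand is nonnegative. Restrict $\epsilon_0$ and $\epsilon_0'$ to a bounded interval on which their law is nondegenerate. Then (3.5) bounds the right side below by $ca_n$. Lemma 2.1 and (3.4) now give (3.6). ∎

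For a finite set $A\subset\mathbb Z$, let $n_k(A)=\#\{j\in A:j+2^k\in A\}$. The induction in the next proof is modeled on the one used for the edge-isoperimetric inequality of the cube (Hart, 1976).

**Lemma 3.3.** *For $r\in(0,1)$ and $C_r=2^r/(2-2^r)$, every finite $A\subset\mathbb Z$ satisfies*
$$\sum_{k\ge0}n_k(A)^r\le C_r(|A|-|A|^r).$$

*Proof.* The claim is clear for $|A|\le1$. Otherwise let $k$ be the largest integer such that all points of $A$ are congruent modulo $2^k$. Modulo $2^{k+1}$, the set splits into two nonempty classes $A'$ and $A''$, of sizes $m\le n$. Then $n_l(A)=0$ for $l<k$, $n_k(A)\le2m$, and $n_l(A)=n_l(A')+n_l(A'')$ for $l>k$. By induction and subadditivity of $t\mapsto t^r$, the sum is at most
$$(2m)^r+C_r(m+n-m^r-n^r).$$
Concavity gives $(m+n)^r-n^r\le(2m)^r-m^r$. Hence $C_r\{m^r+n^r-(m+n)^r\}\ge(2m)^r$, which completes the induction. ∎

### 3.3 Necessary Conditions for TAS

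**Theorem 3.4.** *Let $X$ be the process (3.1), with Assumption 3.1 and $a_j\ge0$ for all $j$. Suppose that $X\in\mathrm{TAS}_q^*$.*

*(a) If $q\ge1$, then $\sum_ia_i^{\nu/q}<\infty$.*

*(b) If $q\ge2$, then $\sum_ia_i^{2/q}<\infty$.*

*(c) If $q>1$, then $\sum_ka_{2^k}^{1/q}<\infty$.*

*(d) If $q\ge2$, $\nu>1$ and $a_i\asymp i^{-\zeta}$, then $q\le\nu\zeta-(\nu-1)/2$.*

*Proof.* Fix a representation and a level $y$ with $\Theta_{y,q}<\infty$. Let $J$ be given by Lemma 2.2 for the constant $\eta$ in (3.3), and put $\tilde\theta(n)=\sum_{j=0}^J\theta(n+j)$. Then $\sum_n\tilde\theta(n)^{1/q}<\infty$.

(a) Fix $n$ with $a_n>0$, let $z\to\infty$, and put $x=a_0z/a_n$. By independence,
$$\mathbb P(X_0>x,\ X_n>z)\ge\mathbb P(a_0\epsilon_0>2x)\,\mathbb P(Y_0>-x,\ Y_n>-z)\sim3\eta\bar F(x).$$
For large $z$, Lemma 2.2 therefore applies to $V=1_{\{X_n>z\}}$, and (2.1) gives $2\bar F(z)\tilde\theta(n)\ge\eta\bar F(x)$. In the limit,
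$$\tilde\theta(n)\ge(\eta/2)(a_n/a_0)^\nu .$$
This proves (a).

(b) By (3.6), $a_n\le C\sum_j\{\theta(j)\theta(n+j)\}^{1/2}$. Since $2/q\le1$,
$$\sum_{n\ge1}a_n^{2/q}\le C\sum_{n\ge1}\sum_{j\ge0}\theta(j)^{1/q}\theta(n+j)^{1/q}\le C\,\Theta_{y,q}^2 .$$

(c) Put $r=1/q$ and $A_m=\{j:\theta(j)>2^{-m}\}$ for $m\ge1$. These sets are finite, and (3.6) gives $a_{2^k}\le C\sum_m2^{-m}n_k(A_m)$. By Lemma 3.3,
$$\sum_ka_{2^k}^r\le C\sum_m2^{-mr}\sum_kn_k(A_m)^r\le C\sum_m2^{-mr}|A_m|\le C\sum_j\theta(j)^r .$$

(d) We show that an innovation of size $L^{\zeta-1/2}$ can be detected from half of the observations at lags between $L$ and $2L$. For large $L$, Markov's inequality provides a set $\mathcal N$ of at least $L/2$ integers in $[L,2L)$ on which $\tilde\theta(n)\le CL^{-q}$. Put
$$S(u)=\sum_{n\in\mathcal N}\Psi(Y_n+a_nu),\qquad\mu(u)=\mathbb ES(u),\qquad S=S(\epsilon_0)=\sum_{n\in\mathcal N}\Psi(X_n).$$

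By (a) and (b), $\alpha\zeta>2$, so there is $\beta\in(0,\alpha)$ with $\beta\zeta>2$. The numbers $d_k=\|\min(1,a_k|\epsilon_0-\epsilon_0'|)\|_2\le Ca_k^{\beta/2}$ are then summable. With $d_k=0$ for $k<0$, the Efron–Stein and Young inequalities give, for every $u$,
$$\mathrm{Var}\,S(u)\le\sum_{j\in\mathbb Z}\Big(\sum_{n\in\mathcal N}d_{n-j}\Big)^2\le CL.\tag{3.7}$$
Since $\mathbb E|S-S(0)|\le\mathbb E|\epsilon_0|\sum_na_n$, we also have $\mathbb E|S-\mu(0)|\le C\sqrt L$.

Let $M$ be a large constant and $u_L=ML^{\zeta-1/2}$. For large $L$ we have $a_nu_L\le1$ on $\mathcal N$. Thus (3.5) gives $\mu(u_L)-\mu(0)\ge3\lambda$, where $\lambda=cM\sqrt L$ and $c$ does not depend on $M$. Define
$$V=\min\{1,(S-\mu(0)-\lambda)_+/\lambda\},\qquad x=a_0u_L/2 .$$
By Markov's inequality, $\mathbb EV\le C/M$. On the event
$$\{\epsilon_0>u_L\}\cap\{Y_0>-x,\ S(u_L)\ge\mu(u_L)-\lambda\},$$
we have $X_0>x$ and, by monotonicity, $V=1$. The two events in this intersection are independent. Hence (3.3) and (3.7) yield
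$$\liminf_{L\to\infty}\mathbb E[V\mid X_0>x]\ge3\eta(1-C/M^2).$$
Fix $M$ so large that Lemma 2.2 applies for all large $L$. Together with (3.4), it gives
$$\eta\bar F(x)\le\sum_{j=0}^JI_j(V)\le\frac2\lambda\sum_{n\in\mathcal N}\tilde\theta(n)\le CL^{1/2-q}.$$
Since $\bar F(x)=L^{-\nu(\zeta-1/2)+o(1)}$, this proves (d). ∎

**Corollary 3.5.** *Let the innovations satisfy Assumption 3.1, and let $q>1$ and $r>\min(\nu,1)/q$. There are nonnegative coefficients satisfying Assumption 3.1 and $\sum_ia_i^r<\infty$ for which no causal representation of $X$ is $\mathrm{TAS}_q$.*

*Proof.* Take $a_0=1$, $a_{2^k}=(1+k)^{-q/\min(\nu,1)}$ for $k\ge0$, and all other coefficients zero. Apply Theorem 3.4(a) if $\nu\le1$, and Theorem 3.4(c) if $\nu>1$. ∎

More precisely, suppose that $\nu>1$, $q>1+2/\nu$, and the density assumption of Bai and Zhang (2022) holds. For nonnegative coefficients supported on $\{0,1,2,4,8,\ldots\}$, their Corollary 3.10 and Theorem 3.4(c) show that $X\in\mathrm{TAS}_q^*$ if and only if $\sum_ia_i^{1/q}<\infty$.

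**Remark 3.6.** In the moving-average representation $e_j=\epsilon_j$, (3.4) and (3.5) give
$$2\theta(n)\ge\mathbb E|\psi_n(\epsilon_0)-\psi_n(\epsilon_0')|\ge ca_n.$$
For that representation, $\sum_ia_i^{1/q}<\infty$ is thus necessary wherever the nonzero coefficients are located.

## 4 A Sparse Representation

### 4.1 Model Setup

In this section the coefficients $a_j$, $j\ge1$, may have either sign.

**Assumption 4.1.** Assumption 3.1 holds with $\nu>1$, and:

(i) $|a_i|\le C(1+i)^{-\zeta}$ for some $\zeta>1$;

(ii) $\hat a(\lambda)=\sum_ka_ke^{\mathrm ik\lambda}$ has no real zero;

(iii) $\epsilon_0\overset d=\tilde\epsilon+\sigma N$ for some $\sigma>0$, where $N$ is standard normal and independent of $\tilde\epsilon$.

Condition (ii) holds for positive, strictly decreasing coefficients such as $(1+i)^{-\zeta}$. Indeed, $\hat a(0)>0$, and
$$(1-e^{\mathrm i\lambda})\hat a(\lambda)=\sum_{k\ge1}(a_{k-1}-a_k)(1-e^{\mathrm ik\lambda})$$
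has positive real part for $\lambda\notin2\pi\mathbb Z$. In (iii), $\sigma$ may be arbitrarily small and $\tilde\epsilon$ need not have a density.

The construction has two steps. First, the small contribution of an innovation to a distant observation is replaced by a rare *link* between the two times, without changing the law of the process. This is a form of the random-memory decomposition of Kalikow (1990); see also Comets et al. (2002). Second, an innovation that emits a long link is stored at an earlier time, chosen so that the distance from there to the end of the link is divisible by a high power of two. As with difference bases (Leech, 1956), a thin set of lags then serves links of all lengths. This reduces $\Theta_{y,q}$ because $t\mapsto t^{1/q}$ is concave.

### 4.2 Preparations

We first split an independent white noise off the process.

**Lemma 4.2.** *If $0<\tau<\sigma\min_\lambda|\hat a(\lambda)|$, there is a real sequence $(b_k)_{k\ge0}$ with $|b_k|\le C(1+k)^{-\zeta}$ and $\sigma^2|\hat a|^2=|\hat b|^2+\tau^2$.*

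*Proof.* Let $\mathcal A$ consist of the functions $u=\sum_{k\in\mathbb Z}u_ke^{\mathrm ik\lambda}$ with $\|u\|=\sup_k(1+|k|)^\zeta|u_k|<\infty$. Put $\|u\|_1=\sum_k|u_k|\le C\|u\|$. Then
$$\|uv\|\le2^\zeta(\|u\|\|v\|_1+\|u\|_1\|v\|),$$
so $\mathcal A$ is a Banach algebra under an equivalent norm. Following Brandenburg (1975), apply this inequality to $u=v=w^n$ and take $n$-th roots. The spectral radius of $w$ in $\mathcal A$ is then at most $\lim_n\|w^n\|_1^{1/n}$, which equals $\sup|w|$ by Wiener's lemma.

The function $h=\sigma^2|\hat a|^2-\tau^2\in\mathcal A$ is positive and even. Expanding in powers of $1-h/\max h$ shows that $\log h\in\mathcal A$, with real Fourier coefficients $c_k=c_{-k}$. Take $\hat b=\exp(c_0/2+\sum_{k\ge1}c_ke^{\mathrm ik\lambda})$. ∎

After rescaling $X$ we may take $\tau=1$. Let $\xi_j=(\tilde\epsilon_j,N_j)$ be i.i.d. copies of $(\tilde\epsilon,N)$, and put
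$$t_{j,k}=a_k\tilde\epsilon_j+b_kN_j,\qquad M_n=\sum_{k\ge0}t_{n-k,k}.$$
Comparing the spectral densities of the Gaussian parts shows that the law of $X$ is described as follows:
$$\text{given }(\xi_j),\text{ the }X_n\text{ are independent and }X_n\sim\mathcal N(M_n,1).\tag{4.1}$$

Let $W_j=C_1(1+|\tilde\epsilon_j|+|N_j|)$, where $C_1\ge2$ is so large that $|t_{j,k}|\le W_j(1+k)^{-\zeta}$. Put $\bar M_n=\sum_kW_{n-k}(1+k)^{-\zeta}$. Gaussian tails are negligible, so $W_0$ has a regularly varying tail comparable to $\bar F$. By (3.2), so does $\bar M_0$.

Fix $\beta\in(1,\alpha)$ and $\gamma\in(0,\zeta-1)$, and define
$$s=\beta\gamma,\qquad\rho=\zeta-1-\gamma,\qquad H_k=k^\rho/2,\qquad p_{j,k}=W_jk^{-1-\gamma}1_{\{W_j\le k^\gamma\}},$$
with $p_{j,0}=0$. Note that $\mathbb EW_0^\beta<\infty$. If $p_{j,k}>0$, then $k\ge2$, and $(p,t)=(p_{j,k},t_{j,k})$ satisfies
$$k^{-1-\gamma}\le p\le1/2,\qquad|t|\le pk^{-\rho}.\tag{4.2}$$
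Moreover, since $p_{j,k}=0$ for $k<W_j^{1/\gamma}$,
$$\sum_{k\ge l}p_{j,k}\le C\min(1,W_jl^{-\gamma}),\qquad l\ge1.\tag{4.3}$$

**Lemma 4.3.** *Under (4.2) there is a probability density $f_{k,p,t}(r)\le Ce^{-|r|}$, with $C$ depending only on $\gamma$ and $\rho$, with the following property. Let $R\sim\mathcal N(0,1)$, $B\sim\mathrm{Bernoulli}(p)$ and $Z\sim f_{k,p,t}$ be independent. Then the variable equal to $R-t$ on $\{B=0,\ |R|\le H_k\}$, and to $Z$ otherwise, is standard normal.*

*Proof.* Let $\phi$ be the standard normal density and
$$h(r)=\phi(r)-(1-p)\phi(r+t)1_{\{|r+t|\le H_k\}}.$$
For $|v|\le H_k$ we have $\phi(v-t)/\phi(v)\ge1-H_k|t|-t^2/2\ge1-p$. Hence $h\ge0$. Also $\int h=1-\mathbb P(B=0,|R|\le H_k)\ge p$. So $f_{k,p,t}=h/\int h$ has the stated mixture property.

If $|r+t|\le H_k$, then $h(r)\le|\phi(r)-\phi(r+t)|+p\phi(r+t)\le Cpe^{-|r|}$. Otherwise $|r|\ge H_k-1$, and
$$h(r)=\phi(r)\le Ce^{-|r|}e^{-r^2/4}\le Ck^{-1-\gamma}e^{-|r|}\le Cpe^{-|r|}.\qquad∎$$

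We now carry out the first step. Let $\omega_j=(\xi_j,(B_{j,k})_{k\ge0})$ be i.i.d., where, given $\xi_j$, the $B_{j,k}$ are independent $\mathrm{Bernoulli}(p_{j,k})$ variables. The event $B_{j,k}=1$ is a link from $j$ to $j+k$. Independently, let $\chi_n=(R_{n,-1},(U_{n,k})_{k\ge0})$ be i.i.d., where $R_{n,-1}$ is standard normal, the $U_{n,k}$ are uniform, and all are independent.

When $p_{n-k,k}>0$, let $Z_{n,k}$ be the quantile transform of $U_{n,k}$ with density $f_{k,p,t}$, where $(p,t)=(p_{n-k,k},t_{n-k,k})$. For $k\ge0$ define
$$R_{n,k}=\begin{cases}R_{n,k-1},&p_{n-k,k}=0,\\ R_{n,k-1}-t_{n-k,k},&p_{n-k,k}>0,\ B_{n-k,k}=0,\ |R_{n,k-1}|\le H_k,\\ Z_{n,k},&\text{otherwise.}\end{cases}$$

Given $(\xi_j)$, every $R_{n,k}$ is standard normal by Lemma 4.3. The recursions for different $n$ are conditionally independent, because each Bernoulli variable is used only once. Since $\sum_k\{\mathbb Ep_{0,k}+\mathbb P(|N|>H_k)\}<\infty$, the third case occurs only finitely often. Since also $\sum_k|t_{n-k,k}|<\infty$, the limit $R_{n,\infty}$ exists almost surely. By (4.1), the process
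$$X_n=M_n+R_{n,\infty}\tag{4.4}$$
has exactly the law of (3.1). Here $X_n$ is a fixed measurable function of $\chi_n$ and $\omega_n,\omega_{n-1},\ldots$

Let $\omega_0'$ be an independent copy of $\omega_0$, and use primes for quantities computed with $\omega_0'$ in place of $\omega_0$. Put
$$D_{l,z}(\omega_0,\omega_0')=\mathbb P(X_l>z\ge X_l'\mid\omega_0,\omega_0').$$
We take the version obtained by integrating out the other variables, which vanishes when $\omega_0=\omega_0'$.

**Lemma 4.4.** *For $l\ge0$ and $z\ge4$, almost surely,*
$$D_{l,z}\le C\bar F(z)\{B_{0,l}+B_{0,l}'+v_{l,z}(W_0)+v_{l,z}(W_0')\},$$
*where the functions $v_{l,z}\ge0$ satisfy $\sup_{z\ge4}\mathbb Ev_{l,z}(W_0)\le C(1+l)^{-1-s}$.*

*Proof.* Take
$$v_{l,z}(w)=\frac{w1_{\{w>l^\gamma\}}}{(1+l)^{\zeta}}+\frac{w}{(1+l)^{\zeta+\gamma}}+\frac1{(1+l)^{1+s}}+\frac{1_{\{w>z(1+l)^\zeta/4\}}}{\bar F(z)}.$$
By $\mathbb EW_0^\beta<\infty$ and Potter's bound, the means of the four terms decay, uniformly in $z\ge4$, with exponents at least $\zeta+\gamma(\beta-1)$, $\zeta+\gamma$, $1+s$ and $\zeta\beta$. Each of these is at least $1+s$. Because of the last term, it suffices to bound $D_{l,z}$ when
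$$W_0(1+l)^{-\zeta}\le z/4.\tag{4.5}$$

Write $t_k,p_k,B_k$ for $t_{l-k,k},p_{l-k,k},B_{l-k,k}$. Put $\Lambda=\min(1,e^{\bar M_l-z})$ and $\mathcal H=\sigma((\xi_j),\omega_0,\omega_0')$. Let $\mathcal E$ be the event that $\max(|R_{l,k-1}|,|R'_{l,k-1}|)>H_k$ for some $k\ge l$.

• *The event $\mathcal E$.* Given $(\xi_j)$ and $\xi_0'$, the recursion for $X_l$ involves $(\omega_0,\omega_0')$ only through $B_l$. Each possible value of $B_l$ has conditional probability at least $(1+l)^{-1-\gamma}/2$. Conditioning further on $\mathcal H$ therefore multiplies probabilities for this recursion by at most $2(1+l)^{1+\gamma}$. The same holds for the primed recursion. Consequently,
$$\mathbb P(\mathcal E\mid\mathcal H)\le C(1+l)^{1+\gamma}\sum_{k\ge l}e^{-H_k^2/2},\qquad\mathbb P(X_l>z\mid\mathcal H)\le C(1+l)^{1+\gamma}\Lambda^2 .$$
The sum decays faster than any power of $l$. By the Cauchy–Schwarz inequality,
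$$\mathbb P(\mathcal E,\ X_l>z\mid\mathcal H)\le C\Lambda(1+l)^{-1-s}.\tag{4.6}$$

• *The complement of $\mathcal E$.* Let $K$ be the largest $k\ge l$ with $B_k=1$, and put $Z=Z_{l,K}$. If there is no such $k$, put $K=l-1$ and $Z=R_{l,l-1}$. On $\mathcal E^c$,
$$X_l=m+Z,\qquad m=M_l-\sum_{k>K}t_k1_{\{p_k>0\}},$$
and likewise $X_l'=m'+Z'$. Since $m$ is a subsum of the $t_k$, we have $m\le\bar M_l$.

Let $\mathcal G=\mathcal H\vee\sigma(B_k:k>l)$. Then $K$, $m$ and $m'$ are $\mathcal G$-measurable. Given $\mathcal G$, the variable $R_{l,l-1}$ is standard normal, since it uses only the links $B_k$ with $k<l$. The variables $Z_{l,k}$ keep the densities of Lemma 4.3. Thus the conditional density of $Z$ is at most $Ce^{-|r|}$. On $(z-m,\infty)$, both this density and its integral are at most $C\Lambda$.

If $B_l=B_l'=0$, then $K=K'$ and $Z=Z'$. Considering the cases $K=l-1$ and $K>l$ gives $|m-m'|\le\Delta$, where
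$$\Delta=|t_l|1_{\{p_l=0\}}+|t_l'|1_{\{p_l'=0\}}+(|t_l|+|t_l'|)\sum_{k>l}B_k .$$
In this case a crossing on $\mathcal E^c$ requires $z-m<Z\le z-m+\Delta$. In every case it requires $Z>z-m$. Therefore
$$\mathbb P(\mathcal E^c,\ X_l>z\ge X_l'\mid\mathcal G)\le C\Lambda(B_l+B_l'+\Delta).\tag{4.7}$$

• *Integration.* Under (4.5), the term of lag $l$ in $\bar M_l$ is at most $z/4$. If $k>l$ and $B_k=1$, the term of lag $k$ is at most $1\le z/4$. The sum of the remaining terms is independent of $(\omega_0,\omega_0',B_k)$ and is stochastically smaller than $\bar M_0$. Also,
$$\mathbb E\min(1,e^{\bar M_0-z/2})\le\mathbb P(\bar M_0>z/4)+e^{-z/4}\le C\bar F(z).$$
It follows that, under (4.5), $\mathbb E[\Lambda\mid\omega_0,\omega_0']\le C\bar F(z)$ and
$$\sum_{k>l}\mathbb E[\Lambda B_k\mid\omega_0,\omega_0']\le C\bar F(z)\sum_{k>l}\mathbb Ep_{0,k}\le C\bar F(z)(1+l)^{-\gamma}.$$
Integrate (4.6) and (4.7) with these bounds. Since $|t_l|\le W_0(1+l)^{-\zeta}$ and $\{p_l=0\}=\{W_0>l^\gamma\}$, the lemma follows. ∎

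For the second step, consider a generic $\omega=(\xi,(B_k))$ with the law of $\omega_0$. From now on $W$, $p_k$ and $B_k$ refer to this $\omega$. When $p_k>0$, let $G_k$ be the largest number in $\{1,2,4,\ldots\}$ with $G_k^s\le k^\gamma/W$. Then
$$G_k\le k^{1/\beta},\qquad G_k^{-s}\le2^sWk^{-\gamma}.\tag{4.8}$$
By (4.3), $\omega$ has finitely many links. If it has none, put $T=0$. Otherwise let $\kappa$ be the length of its longest link, and define the *lead* $T=T(\omega)$ as the unique integer with
$$G_\kappa\le T<2G_\kappa,\qquad\kappa+T\equiv0\pmod{G_\kappa}.\tag{4.9}$$

**Lemma 4.5.** *We have $\mathbb P(T=0)>0$, and $\mathbb P(T=u\mid\xi)\le C(1+u)^{-1-s}$ for all $u\ge0$, with $C$ independent of $\xi$.*

*Proof.* The first claim follows from $p_k\le1/2$ and (4.3). For $u\ge1$, let $G$ be the power of two with $G\le u<2G$. If $T=u$, then $B_k=1$ for some $k\equiv-u\pmod G$ with $k\ge k_0:=(WG^s)^{1/\gamma}$. Since $k_0\ge G$ and $Wk_0^{-\gamma}=G^{-s}$, the conditional probability of this is at most
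$$W\Big(k_0^{-1-\gamma}+\frac1G\int_{k_0}^\infty x^{-1-\gamma}\,dx\Big)\le CG^{-1-s}.\qquad∎$$

We want to store $\omega_j$ at time $j-T(\omega_j)$ while keeping the stored variables independent. Let $\omega^{[u]}$, $u\ge0$, be independent, with $\omega^{[u]}$ distributed as $\omega$ conditioned on $T\le u$. Call $\omega^{[u]}$ *active* if $T(\omega^{[u]})=u$, and select the active piece with the largest index.

**Lemma 4.6.** *The selected piece $\bar\omega$ is well defined almost surely and has the law of $\omega$. Let $\bar\omega^{\,u}$ be the selection after $\omega^{[u]}$ is resampled. If $f\ge0$ vanishes on the diagonal, then*
$$\mathbb Ef(\bar\omega,\bar\omega^{\,u})\le\mathbb P(T=0)^{-2}\,\mathbb E\big[f(\omega,\omega');\ \max(T,T')=u\big],$$
*where $\omega'$ is an independent copy of $\omega$ and $T'=T(\omega')$.*

*Proof.* Put $\Pi_u=\mathbb P(T\le u)$. Piece $0$ is always active. Piece $u\ge1$ is active with probability $1-\Pi_{u-1}/\Pi_u$, and these probabilities are summable. The probability that no piece above $u$ is active is $\prod_{v>u}\Pi_{v-1}/\Pi_v=\Pi_u$. Hence
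$$\mathbb P(\bar\omega\in\cdot\,,\ T(\bar\omega)=u)=\mathbb P(\omega\in\cdot\,,\ T=u),$$
which gives the law of $\bar\omega$. By the same telescoping product, the selection among pieces $0,\ldots,u-1$ has the law of $\omega$ given $T<u$.

If $\bar\omega\ne\bar\omega^{\,u}$, then no piece above $u$ is active, and at least one version of piece $u$ is. If both versions are active, they form the pair $(\bar\omega,\bar\omega^{\,u})$. If only one is, the pair consists of that version and the independent selection among the lower pieces. The three possibilities give measures bounded by $\Pi_0^{-2}$ times the law of $(\omega,\omega')$, restricted respectively to $\{T=T'=u\}$, $\{T=u>T'\}$ and $\{T'=u>T\}$. ∎

### 4.3 Verification of the TAS Condition

**Theorem 4.7.** *Under Assumption 4.1, the linear process (3.1) belongs to $\mathrm{TAS}_q^*$ for every*
$$0<q<1+\min(\nu,2)(\zeta-1).$$

*Proof.* We may assume $q>1$. Choose $\beta$ and $\gamma$ in Section 4.2 so that $s>q-1$. For each $j$, take an independent family of pieces $(\omega_j^{[u]})_{u\ge0}$, independent also of $(\chi_n)$, and let $\omega_j$ be its selection. Define
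$$e_j=\big(\chi_j,\ (\omega_{j+u}^{[u]})_{u\ge0}\big).$$
The $e_j$ are i.i.d., and $\omega_j$ is a function of $e_j,e_{j-1},\ldots$ By Lemma 4.6, formula (4.4) is a causal representation of $X$ in terms of $(e_j)$.

For $i\ge1$, resampling $e_0$ affects $X_i$ only through the pieces $\omega_u^{[u]}$ with $0\le u\le i$. Resample these one at a time. Before each step the array of pieces has its original law, and if $X_i>z\ge X_i^*$, then some step takes the value from above $z$ to at most $z$. Put $\bar T=\max(T,T')$. Lemmas 4.6 and 4.4, and symmetry in $(\omega,\omega')$, give for $z\ge4$
$$\begin{aligned}\mathbb P(X_i>z\ge X_i^*)&\le C\sum_{u=0}^i\mathbb E[D_{i-u,z}(\omega,\omega');\ \bar T=u]\\&\le C\bar F(z)\sum_{u=0}^i\mathbb E[B_{i-u}+v_{i-u,z}(W);\ \bar T=u].\end{aligned}$$
By Lemma 4.5, $\mathbb P(\bar T=u\mid\xi)\le C(1+u)^{-1-s}$. The terms involving $v$ therefore sum to at most
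$$C\sum_{u=0}^i(1+u)^{-1-s}(1+i-u)^{-1-s}\le C(1+i)^{-1-s}.$$
Thus, at the level $y=4$,
$$\theta_4(i)\le C(1+i)^{-1-s}+C\pi(i),\qquad\pi(i)=\mathbb E\sum_lB_l1_{\{l+\bar T=i\}}.$$
Since $1+s>q$, it remains to prove that $\sum_{i\ge1}\pi(i)^{1/q}<\infty$.

Let $\mathrm{odd}(i)$ be the largest odd divisor of $i$, and set
$$\delta=\tfrac12(s-q+1)(1-1/\beta)>0,\qquad w(i)=\mathrm{odd}(i)^{q-1}\,i^\delta\le i^{s-\delta}.$$
Writing $i=2^vm$ with $m$ odd shows that $\sum_iw(i)^{-1/(q-1)}<\infty$. By Hölder's inequality, it suffices to show that
$$\sum_{i\ge1}w(i)\pi(i)=\mathbb E\sum_lB_l\,w(l+\bar T)<\infty.\tag{4.10}$$
Call a link $l$ *aligned* if $l=\kappa$ and $T'\le T$.

• *Aligned links.* By (4.9), $G_l$ divides $l+\bar T$, and $l+\bar T\le3l$. Using both bounds in (4.8),
$$w(l+\bar T)\le C(l/G_l)^{q-1}l^\delta\le C(l/G_l)^sl^{-\delta}\le Cl^{s-\delta}\,Wl^{-\gamma}.$$
Given $\xi$, the probability that $l$ is an aligned link is at most $p_l$.

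• *Other links.* Here we use $w(l+\bar T)\le C(l^{s-\delta}+\bar T^{s-\delta})$. If $l$ is a link that is not aligned, then either $\kappa>l$ or $T'>G_l$. By (4.3), Lemma 4.5 and (4.8), the conditional probability of this given $\xi$ is at most
$$p_l\Big(\sum_{k>l}p_k+CG_l^{-s}\Big)\le Cp_l\,Wl^{-\gamma}.$$

Combining the two cases, the expectation in (4.10) is at most
$$C\sum_{l\ge2}l^{s-\delta}\,\mathbb E[p_lWl^{-\gamma}]+C\,\mathbb E\Big[\bar T^{s-\delta}\sum_lB_l\Big].$$
The series converges because
$$\mathbb E[p_lWl^{-\gamma}]=l^{-1-2\gamma}\,\mathbb E[W^2;W\le l^\gamma]\le l^{-1-s}\,\mathbb EW^\beta .$$
By (4.3), $\sum_lB_l$ has moments of all orders. By Lemma 4.5, $\bar T$ has moments of all positive orders below $s$. So the last expectation is finite by Hölder's inequality, and (4.10) follows. ∎

Let $q^*(X)=\sup\{q:X\in\mathrm{TAS}_q^*\}$. Theorem 4.7 and parts (b) and (d) of Theorem 3.4 give the following.

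**Corollary 4.8.** *Let $a_i=(1+i)^{-\zeta}$, and let the innovations satisfy Assumption 4.1. If $\zeta\ge1+1/\alpha$, then*
$$\nu\zeta-(\nu-1)\ \le\ q^*(X)\ \le\ \nu\zeta-\tfrac12(\nu-1)\qquad\text{for }1<\nu\le2,$$
$$2\zeta-1\ \le\ q^*(X)\ \le\ 2\zeta\qquad\text{for }\nu>2.$$

In contrast, the moving-average representation of this process is $\mathrm{TAS}_q$ only if $q<\zeta$. If the same coefficients are moved to the lags $0,1,2,4,8,\ldots$, then $q^*(X)\le\zeta$ by Theorem 3.4(c). Membership in $\mathrm{TAS}_q^*$ thus depends on the positions of the coefficients as well as on their sizes.

**Remark 4.9.** An irregular sequence $\theta$ is unavoidable for large $\zeta$. If $a_n\asymp n^{-\zeta}$, $a_n\ge0$, and $\theta(i)=O(i^{-q})$ with $q>1$, then (3.6) gives $q\le\zeta+1$. Hence no $\mathrm{TAS}_q$ representation with $q>\zeta+1$ can be verified by bounding $\theta$ with a nonincreasing sequence.

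## 5 The Max-Linear Extension

Let $X_i=\bigvee_{j\ge0}a_j\epsilon_{i-j}$, where the $\epsilon_j\ge0$ are i.i.d. and regularly varying with index $-\nu$. Assume that $a_j\ge0$, $a_0>0$, and $\sum_ja_j^{\nu'}<\infty$ for some $\nu'\in(0,\nu)$. Then $\bar F(x)\sim\mathbb P(\epsilon_0>x)\sum_ja_j^\nu$ (Hsing, 1986). Bai and Zhang (2022, Corollary 5.1) obtain $\mathrm{TAS}_q$ when $\sum_ia_i^r<\infty$ for some $r<\nu/q$. In this model a change of representation cannot improve the exponent, wherever the coefficients are located.

**Corollary 5.1.** *Let $q\ge1$. If this max-linear process belongs to $\mathrm{TAS}_q^*$, then $\sum_ia_i^{\nu/q}<\infty$. For Fréchet innovations the converse also holds.*

*Proof.* With $x=a_0z/a_n$, we have $\mathbb P(X_0>x,X_n>z)\ge\mathbb P(a_0\epsilon_0>2x)$. The proof of Theorem 3.4(a) therefore applies. The converse is due to Zhang (2021), and follows from $\mathbb P(X_i>z\ge X_i^*)\le\mathbb P(a_i\epsilon_0>z)\le Ca_i^\nu z^{-\nu}$. ∎

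## 6 Application: Limit Theorems for Tail Statistics

The high quantile theorem of Zhang (2021), as stated in Bai and Zhang (2022, Theorem 7.1), assumes $\mathrm{TAS}_2$. The tail autocorrelation theory of Zhang (2022) assumes $\mathrm{TAS}_q$ for some $q>4$. Their other hypotheses and their conclusions concern only the law of the data, so the representation of Theorem 4.7 may be used. Its innovations take values in a standard Borel space and can be coded as real variables.

For $a_i=(1+i)^{-\zeta}$ with $\zeta>1$, and innovations as in Assumption 4.1, we obtain the following ranges.

| Hypothesis | Moving-average representation requires | Holds in some representation if | Fails in every representation if |
|---|---|---|---|
| $\mathrm{TAS}_2$ | $\zeta>2$ | $\zeta>1+1/\alpha$ | $\zeta<\frac12+\frac3{2\nu}$ |
| $\mathrm{TAS}_q$ for some $q>4$ | $\zeta>4$ | $\zeta>1+3/\alpha$ | $\zeta\le\max\{2,\frac12+\frac7{2\nu}\}$ |

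For example, when $\nu=2$, the requirement for high quantiles drops from $\zeta>2$ to $\zeta>3/2$, and no representation brings it below $5/4$. For tail autocorrelations it drops from $\zeta>4$ to $\zeta>5/2$, and no representation brings it below $9/4$.

The last column limits the TAS hypothesis only. Limit theorems outside its range may still be obtained from the linear structure directly, as Scheffel et al. (2026) do under long memory.

## 7 Conclusion

The exponents $1/q$ and $\nu/q$ in the summability conditions of Bai and Zhang (2022) cannot be raised, even when every causal representation is allowed. For power-law coefficients, $\nu>1$ and innovations with a Gaussian component, however, the moving-average representation understates the attainable $q$ by a factor that tends to $\min(\nu,2)$ as $\zeta\to\infty$.

Two questions remain open. One is the exact value of $q^*(X)$ within the intervals of Corollary 4.8. The other is whether Theorem 4.7 holds for smooth innovations without a Gaussian component, such as Student or stable laws. Our proof needs that component to split off the independent noise in (4.1).
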